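\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\post}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Efficiency of Rejection Filtering\\ via One Gram Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wiebe, Granade, Kapoor and Svore that rejection filtering finds the mean and covariance of a $d$-dimensional posterior, to within $\epsilon$, in polynomial time and $O(d^2\log(d/\epsilon))$ bits. The registers of the algorithm form a single Gram matrix. Chebyshev's inequality for this matrix controls the number of accepted samples, the error and the word length together. We also make the hypotheses of the theorem precise, and show by example why this is necessary.
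\end{abstract}

\section{Introduction}

Particle filters approximate a posterior distribution by a cloud of samples~\cite{doucet}, and storing that cloud can be too costly for a small device. Wiebe, Granade, Kapoor and Svore~\cite{wgks} proposed \emph{rejection filtering} for this setting, and the method has been applied to quantum phase estimation~\cite{wg}. It draws samples one at a time and keeps only the running moments of those that pass a rejection test. Their main result, Theorem~1 of~\cite{wgks}, says that an update takes polynomial time and $O(d^2\log(d/\epsilon))$ memory.

The only proof of this theorem that we know is the original one, which treats each source of error separately. It quotes the statistical error for a given number of accepted samples, and then estimates the waiting time for those samples. For the acceptance probability it appeals to a corollary, which is itself deduced from the theorem and from a result in~\cite{wkgs}. It then lengthens the registers in turn for numerical instability, repeated addition, truncated products and overflow.

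We replace these steps by one estimate. Each accepted sample is truncated once, after which the sums are accumulated exactly. The counter, the sum and the sum of outer products are the blocks of one Gram matrix, which has a fixed number of independent terms. When this matrix is close to its mean, its corner shows that enough samples were accepted, its other blocks show that the output is accurate, and its diagonal shows that no register ever overflowed. No waiting times, propagation of rounding errors or tail bounds on individual samples are needed, even for unbounded priors.

The ingredients are familiar. Writing an estimator as a ratio of sums over all proposals is standard for self-normalized importance sampling; Agapiou et al.~\cite[Theorems 2.1 and 2.3]{apss} give error bounds for such ratios. Barber, Voss and Webster~\cite[Section 4]{bvw} analyze rejection estimators with a fixed number of proposals asymptotically. Those results concern statistical error rather than memory. The cross-product matrix bordered by a constant coordinate comes from regression~\cite{goodnight}, and exact accumulation of products from computer arithmetic~\cite{kulisch}. Rounding the samples and then counting bits is also used in streaming statistics~\cite{dkpp}. Our contribution is to arrange these ideas so that one event gives the whole theorem.

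\section{Rejection Filtering}
\label{sec:method}

We first recall the one fact about rejection sampling that we need. Let $P(x)$ be a prior on $\mathbb{R}^d$, and let $E$ be evidence with $P(E)>0$ and $P(E|x)\le\kappa_E$ for all $x$. An \emph{attempt} draws $x\sim P$ and $u\sim\operatorname{Uniform}(0,1)$ independently. It sets $a=1$ if $u\le P(E|x)/\kappa_E$ and $a=0$ otherwise. Write $\post{f}$ for the posterior expectation of $f(x)$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\Ex[a f(x)]=\sum_x \frac{P(E|x)P(x)}{\kappa_E}f(x)=p\,\post{f},
\qquad p:=\frac{P(E)}{\kappa_E}.
\end{equation}
For a continuous prior the sum becomes an integral. An array of conditionally independent observations counts as a single $E$, with the likelihoods and the constants $\kappa_E$ multiplied together.

Algorithm~\ref{alg:rf} estimates $\mu=\post{x}$ and $\Sigma=\post{xx^T}-\mu\mu^T$. It is the update of~\cite{wgks}, with its fixed-point arithmetic spelled out. We send the case $N_a=1$, where the covariance formula would divide by zero, to the recovery branch.

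\begin{algorithm}[t]
\caption{Rejection filtering update~\cite{wgks} in fixed point}
\label{alg:rf}
\begin{algorithmic}
\Require Evidence $E$, bound $\kappa_E$, number of attempts $m$, resolution $h$, prior $P$ with moments $(\mu_0,\Sigma_0)$, recovery factor $r$.
\State $(N_a,M,S)\gets 0$
\For{$t=1,\dots,m$}
  \State draw $x\sim P$ and $u\sim\operatorname{Uniform}(0,1)$
  \If{$u\le P(E|x)/\kappa_E$}
    \State $y\gets x$, with each coordinate truncated toward zero to a multiple of $h$
    \State $(N_a,M,S)\gets(N_a+1,\;M+y,\;S+yy^T)$
  \EndIf
\EndFor
\If{$N_a\ge2$}
  \State $\hat\mu\gets M/N_a$, \quad $\hat\Sigma\gets (N_aS-MM^T)/(N_a(N_a-1))$
  \State \Return $(\hat\mu,\hat\Sigma,N_a)$
\Else
  \State \Return $(\mu_0,(1+r)\Sigma_0,N_a)$
\EndIf
\end{algorithmic}
\end{algorithm}

As in~\cite{wgks}, \emph{efficient} means polynomial time in $d$, and the memory counted is that of the update itself. The workspace of the supplied routines that draw and test a sample is not included. A run that overflows a register stops and counts as a failure.

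\begin{theorem}[Wiebe, Granade, Kapoor and Svore]\label{thm:main}
Suppose that the likelihood $P(E|x)\le\kappa_E$ can be evaluated efficiently, and that $P$ and $\operatorname{Uniform}(0,1)$ can be sampled efficiently. Let $0<\epsilon,\delta\le1/2$, and let $p_0>0$ and $R\ge1$ satisfy
$$
P(E)/\kappa_E\ge p_0,\qquad \post{x_i^4}\le R^4\quad(1\le i\le d).
$$
For a suitable $h$ and $m=O(d^2R^4/(p_0\delta\epsilon^2))$, Algorithm~\ref{alg:rf} returns $\mu$ and $\Sigma$ within $\epsilon$ in the max-norm with probability at least $1-\delta$. Besides its $m$ attempts, it performs $O(md^2)$ arithmetic operations on $O(d^2)$ registers of $O(\log(dR/(p_0\delta\epsilon)))$ bits.

In particular, if $1/p_0$, $R$ and $1/\delta$ are at most polynomial in $d/\epsilon$, then the update takes time $\operatorname{poly}(d/\epsilon)$ and memory $O(d^2\log(d/\epsilon))$.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The idea is that a rejected attempt adds zero to every register, so the registers are sums of exactly $m$ independent terms. By~\eqref{eq:bayes} their means are, up to truncation, $mp$ times the posterior moments of order $0$, $1$ and $2$. The unknown factor $mp$ cancels in the output.

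Apart from naming the failure probability, our statement differs from the printed one in two places. First, \cite{wgks} asks that $\sum_xP(E|x)/\kappa_E$ be at least inverse polynomial, without the weight $P(x)$. The proof there actually assumes this of $\min_xP(E|x)/\kappa_E$, which implies our condition on $P(E)/\kappa_E$. Second, \cite{wgks} leaves the scale of $x$ implicit. It enters the proof there through the $O(1/\sqrt{N_a})$ standard error of a sample covariance, which depends on fourth moments, and through the storage of each entry of $xx^T$ in logarithmically many bits. Section~\ref{sec:examples} shows that the statement is false if either correction is omitted.

The condition on $R$ is mild. By~\eqref{eq:bayes}, $\post{x_i^4}$ is at most $1/p_0$ times the fourth moment under the prior. So the theorem covers all priors on a polynomially bounded domain, and all Gaussian priors with polynomially bounded mean and covariance.

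The acceptance test needs little precision either. If its two sides are known only to within $2^{-b}$, then its outcome can change only when $u$ lies in an interval of length $4\cdot2^{-b}$. Taking $b=\lceil\log_2(4m/\delta)\rceil$ therefore adds at most $\delta$ to the failure probability.

\subsection{Rejection Filtering with Heavy-Tailed Posteriors}

Fourth moments are used only to bound a variance. Changing that one step extends the theorem to posteriors for which the $O(1/\sqrt{N_a})$ rate is unavailable.

\begin{corollary}\label{cor:heavy}
For each fixed $s\in(2,4]$, the last assertion of Theorem~\ref{thm:main} remains true if $\post{x_i^4}\le R^4$ is weakened to $\post{|x_i|^s}\le R^s$.
\end{corollary}
\begin{proof}
We use the notation of Appendix~\ref{app:proof}, with $R=1$, and put $q=s/2$. The von Bahr--Esseen inequality~\cite[Theorem 2]{vbe} states that $\Ex|\sum_tZ_t|^q\le2\sum_t\Ex|Z_t|^q$ for independent centered $Z_t$ and $1\le q\le2$. By~\eqref{eq:bayes} and Cauchy--Schwarz, each term of $G_{ij}$ has $q$th absolute moment at most $p$. Centering multiplies this bound by at most $2^q\le4$, so $\Ex|G_{ij}-\Ex G_{ij}|^q\le8n$. Markov's inequality now gives~\eqref{eq:event} with probability at least $1-\delta$ once
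$$
mp_0\ge\big(8(d+1)^2/(\delta h^q)\big)^{1/(q-1)}.
$$
A polynomial $m$ achieves this. The rest of the proof uses only $\post{x_i^2}\le1$ and $n\ge1/h$.
\end{proof}

\section{Examples}
\label{sec:examples}

Our first example shows that the likelihood must be averaged against the prior. Let $x$ be uniform on $\{0,1\}^d$ and let the evidence reveal $x$, so that $P(E|x)$ is $1$ if $x=E$ and $0$ otherwise. With $\kappa_E=1$ we have $\sum_xP(E|x)/\kappa_E=1$ for every $E$, and we may take $R=1$. Yet with probability at least $1-m2^{-d}$ nothing is accepted. The algorithm then returns the prior mean, which is at distance $1/2$ from the posterior mean.

Our second example shows that a moment bound is needed. Let $P(E|x)=\kappa_E=1$. Let $x=(2^d,0,\dots,0)$ with probability $4^{-d}$ and $x=0$ otherwise; this prior can be sampled with $2d$ fair coins. Then $p=1$, $\post{x_1^2}=1$ and $\Sigma_{11}=1-4^{-d}\ge3/4$. With probability at least $1-m4^{-d}$ every sample is zero, and so is the sample covariance. Hence Corollary~\ref{cor:heavy} fails at $s=2$, and its threshold on $s$ is sharp.

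\section{Conclusion}

We have derived the accuracy and the memory bound of rejection filtering from one concentration estimate for the matrix that the algorithm stores. The proof of Theorem~\ref{thm:main} uses only Bayes' rule and the inequalities of Cauchy--Schwarz and Chebyshev.

We have not optimized the number of attempts. The factor $d^2/\delta$ in $m$ comes from a union bound, and it affects the word length only through its logarithm. Like the original theorem, our result concerns a single update. It would be useful to have an equally short treatment of a long sequence of updates, in which the posterior is refitted by a Gaussian at each step.

\appendix

\section{Proof of the Theorem}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round $R$ up to a power of two, and replace $x$ by $x/R$ and $\epsilon$ by $\epsilon/R^2$. This only moves the binary point, so we may assume $R=1$. Let $h$ be the largest power of two not exceeding $c\epsilon$, where $c\le1/8$ is a small absolute constant. Put $m=\lceil(d+1)^2/(p_0\delta h^2)\rceil$ and $n=mp$.

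Adjoin a coordinate $x_0=y_0=1$, and mark the variables of attempt $t$ by a superscript. For $0\le i,j\le d$ define $G_{ij}=\sum_{t=1}^m a^{(t)}y^{(t)}_iy^{(t)}_j$ and $Q_{ij}=\post{x_ix_j}$. Thus $G$ holds the exact final values of the registers, and $Q$ their targets:
$$
G=\begin{pmatrix}N_a&M^T\\ M&S\end{pmatrix},\qquad
Q=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix}.
$$
By Cauchy--Schwarz, $\post{x_i^2x_j^2}\le1$ and hence $\post{|x_ix_j|}\le1$. Truncation toward zero gives $|y_i|\le|x_i|$ and $|y_iy_j-x_ix_j|\le h(|x_i|+|x_j|)$. Since the attempts are independent, \eqref{eq:bayes} yields
$$
|\Ex G_{ij}-nQ_{ij}|\le nh\post{|x_i|+|x_j|}\le2nh,
\qquad
\operatorname{Var}G_{ij}\le n\post{x_i^2x_j^2}\le n.
$$
By Chebyshev's inequality, each $G_{ij}$ is more than $nh$ from its mean with probability at most $1/(nh^2)\le\delta/(d+1)^2$. So with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
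\|G/n-Q\|_{\max}\le3h.
\end{equation}
We read both claims off this event.

\emph{Accuracy.} Since $1/n\le h$, both $N_a/n$ and $(N_a-1)/n$ are within $4h\le1/2$ of $1$. Therefore $N_a\ge2$, and entry by entry
$$
\hat\mu=\frac{M/n}{N_a/n}=\mu+O(h),\qquad
\hat\Sigma=\frac{S/n-(M/n)\hat\mu^T}{(N_a-1)/n}=\Sigma+O(h).
$$
The implied constants are absolute because $|Q_{ij}|\le1$. For small enough $c$ the errors are at most $\epsilon$, even when the final divisions are carried out only to precision $h$.

\emph{Resources.} Since $|y_iy_j|\le(y_i^2+y_j^2)/2$, the sum of any subset of the terms of $G_{ij}$ has magnitude at most $(G_{ii}+G_{jj})/2\le2m$. Every accepted coordinate, product and running total is such a sum, and is a multiple of $h^2$. So registers of $O(\log(m/h))$ bits hold all of them exactly, as well as $N_aS-MM^T$ and $N_a(N_a-1)$. There are $O(d^2)$ registers, and each attempt and the final step take $O(d^2)$ operations. Restoring $\epsilon/R^2$ in place of $\epsilon$ gives the stated bounds.
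\end{proof}

\end{document}
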